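\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}

\title[Sliding Constraints in Multiple Shape Registration]{Locking and Convergence of Discrete Sliding Constraints in Multiple Shape Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape analysis; optimal control; sliding constraints; locking; $\Gamma$-convergence.}

\begin{document}

\begin{abstract}
In the multishape model of Arguill\`ere, Tr\'elat, Trouv\'e and Younes, sliding is discretized by one constraint per facet, and convergence is known once these constraints are relaxed by a suitable tolerance. We study this scheme for smooth closed surfaces, current data terms and inscribed shape-regular triangulations of size $h$. When the deformation spaces contain the test fields, it $\Gamma$-converges with tolerances $\eps_h\to0$ if and only if $\eps_h/h\to\infty$. If $\eps_h=o(h)$, and in particular for the unrelaxed scheme, barycentrically subdivided or randomly perturbed quasi-uniform meshes yield the \emph{stitched} problem in the limit, provided that the interfaces have no flat parts. Penalizing the same facet residuals in a negative Sobolev norm restores convergence. For a Mat\'ern background of integer order at least five and sufficiently smoother shape kernels, the optimal cost is then approximated to order $h^2$.
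\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares two shapes by searching for a flow of least kinetic energy that brings the first close to the second \cite{DGM,BMTY,Y}. For surfaces, the computation is made on triangulations, usually with a data term built on currents \cite{VG}, and one needs to know which continuous problem is being approximated. Results of this kind include the $\Gamma$-convergence theorems for functional shapes \cite{NCT} and for varifolds \cite{HC}.

A single smooth flow cannot describe organs that slip against their surroundings. Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY1,ATTY2} therefore give one flow to each shape and another to the background. The flows are coupled by identity constraints, which stitch them together along the interfaces, or by sliding constraints, which only equate normal velocities. Other approaches include piecewise diffeomorphic image registration \cite{Ris}, hybrid metrics for multiple shapes \cite{Yh}, and the recent groupoid framework of \cite{BXYS}.

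The algorithm of \cite{ATTY2} imposes one sliding equation on each facet. Its convergence result \cite[Section 4.4]{ATTY2} concerns a relaxed version: if the equations are only required up to suitably chosen tolerances tending to zero, then weak limits of discrete minimizers solve the continuous problem. A similar theorem holds for atrophy constraints \cite[Theorem 2]{AMY}. To our knowledge, these are the best available results. They give no rate, and they leave open whether the relaxation is needed and what the unrelaxed scheme converges to.

In this paper we address these three questions for smooth closed surfaces, spaces of $C^3$ vector fields, current data terms and inscribed shape-regular triangulations of size $h$.
\begin{itemize}
\item[(1)] If the spaces contain the test fields, the scheme with tolerances $\eps_h\to0$ $\Gamma$-converges to the sliding problem exactly when $\eps_h/h\to\infty$ (Theorem~\ref{th:sharp}). Sufficiency is essentially the argument of \cite{ATTY2}. Necessity is new, and holds for every family of such triangulations.
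\item[(2)] If $\eps_h=o(h)$, irregular meshes suppress all slip on the curved part of the interfaces. When there are no flat parts, the minimizers converge, up to subsequences, to those of the stitched problem (Theorem~\ref{th:lock}). Any quasi-uniform family becomes irregular after one barycentric subdivision. In an example with a sphere, \emph{every} quasi-uniform family fails to give the right optimal cost for some target (Theorem~\ref{th:sphere}).
\item[(3)] A penalty on a negative Sobolev norm of the same residuals gives a convergent scheme with no tolerance to choose. For a Mat\'ern background and sufficiently smoother shape kernels, its error on the optimal cost is $O(h^2)$. In the same setting, the relaxed scheme with $\eps_h\geq C_0h$ has an error of exact order $\eps_h$, unless the constraint exerts no force (Theorem~\ref{th:rate}).
\end{itemize}

Related phenomena are known in fluid mechanics. Slip conditions on polyhedral approximations of a curved wall cause a variant of Babu\v ska's paradox, which is treated with multipliers or penalties \cite{Ver,ZKO}. Oscillating normals also turn slip into adherence at rough walls \cite{CFS,BFN}, and our limit shapes play the role that the limiting distribution of the normals plays there. Measuring residuals in negative norms is a classical device in least-squares methods \cite{BLP}, and our penalty has the form of the kernel norms of \cite{VG}. In the present problem the interface is itself an unknown, so that the constraint is nonlinear.

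Section~\ref{sec:setting} sets up the continuous and discrete problems. Section~\ref{sec:facet} analyzes the facet constraints, and Section~\ref{sec:pen} the penalized scheme. Section~\ref{sec:sphere} compares them on a synthetic example that can be worked out by hand.

\section{Multiple Shape Problems}\label{sec:setting}

\subsection{Notation}
Let $S_1,\dots,S_{n-1}$ be disjoint, connected, closed $C^\infty$ surfaces in $\R^3$, with union $S$. Each $S_k$ bounds a domain $\Omega_k$. The letter $N$ denotes the outward unit normal of the surface under consideration, and $\|\cdot\|_{p,\infty}$ is the $C^p$ norm.

Let $V_1,\dots,V_n$ be Hilbert spaces continuously embedded in $C^3_0(\R^3,\R^3)$, the last one being attached to the background, and let $V$ be their product. A \emph{control} is an element $u=(u_1,\dots,u_n)$ of $L^2(0,1;V)$, with norm $\|u\|$. The flow of $u_k$ is $\phi_k(t)$. We use the following standard facts \cite{Y}.
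\begin{itemize}
\item If $V_k$ embeds in $C_0^p$, then $\phi_k(t)^{\pm1}-\id$ is continuous in $t$ with values in $C^p_0$, and has norm $O(\|u\|)$ on bounded sets of controls.
\item The map $u\mapsto\phi_k(t)|_S\in C^1(S,\R^3)$ is of class $C^1$, and is Lipschitz on bounded sets uniformly in $t$.
\item If $u^j\wto u$, then the flows and their first two space derivatives converge uniformly on compact subsets of $[0,1]\times\R^3$.
\end{itemize}
Constraints will pass to the limit through the following elementary observation.
\begin{itemize}
\item[(W)] If $u^j\wto u$ and $\ell^j\to\ell$ in $C([0,1];V^*)$, then $\ell^j(t)u^j(t)\wto\ell(t)u(t)$ in $L^2(0,1)$.
\end{itemize}
It applies to evaluations at moving points, since evaluation at $y$ is a Lipschitz function of $y$ with values in the dual of $V_k$.

\subsection{Continuous Problem}
Let $W$ be a Hilbert space continuously embedded in $C^5_0(\R^3,\R^3)$. A closed surface $\Sigma$ defines the current $\mu_\Sigma(X)=\int_\Sigma X\cdot N\,d\sigma$. Given targets $\nu_k\in W^*$ and a weight $\theta>0$, the cost is
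\[
J(u)=\tfrac12\|u\|^2+U(u),\qquad
U(u)=\theta\sum_{k<n}\Big(\|\mu_{\phi_k(1,S_k)}-\nu_k\|_{W^*}^2+\|\mu_{\phi_n(1,S_k)}-\nu_k\|_{W^*}^2\Big).
\]
The function $U$ is of class $C^1$ and sequentially weakly continuous. For $k<n$, put
\[
w_k=u_k-u_n,\qquad \Sigma_k(t)=\phi_n(t,S_k).
\]
For $x\in S_k$, define the \emph{residual} $r(t,x)\in\R$ and the \emph{slip} $\xi(t,x)\in T_xS$ by
\[
w_k(t,\phi_n(t,x))=r(t,x)\,N+d\phi_n(t,x)\,\xi(t,x),
\]
where $N$ is normal to $\Sigma_k(t)$. Let $B(t,x)$ be the second fundamental form of $\Sigma_k(t)$, pulled back to $T_xS$. In a parametrization $q$ of $\Sigma_k(t)$, this form is $N\cdot d^2q$.

A control is \emph{sliding} if $r(t,\cdot)=0$ for a.e.\ $t$, and \emph{stitched} if moreover $\xi(t,\cdot)=0$. Since $\phi_n^{-1}\circ\phi_k$ is the flow of the pull-back of $w_k$ by $\phi_n$, sliding means that $\phi_k(t,S_k)=\Sigma_k(t)$ for all $t$ and $k$ (see \cite[Section 3.2]{ATTY2}). By symmetry, it also means that $w_k(t)$ is tangent to $\phi_k(t,S_k)$ for a.e.\ $t$. Applying (W) at a countable dense set of points shows that both classes are sequentially weakly closed. Hence $J$ attains a minimum $m$ over sliding controls and a minimum $m_\id\geq m$ over stitched ones.

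Sliding is preserved by changes of time. Let $g$ be integrable and bounded below by a positive constant, let $\vartheta(t)=\int_0^tg\big/\int_0^1g$, and define $u^g(\vartheta(t))=u(t)/\vartheta'(t)$. Then
\[
U(u^g)=U(u),\qquad \|u^g\|^2=\int_0^1g\,dt\,\int_0^1\frac{\|u(t)\|_V^2}{g(t)}\,dt .
\]
Taking $g=\|u(\cdot)\|_V+\eta$ and letting $\eta\to0$, we see that a sliding minimizer satisfies $\|u\|\leq\int_0^1\|u(t)\|_Vdt$, so that $\|u(t)\|_V$ is constant. Taking $g=\max(1,\|u(\cdot)\|_V/M)$ gives controls in $L^\infty(0,1;V)$. As $M\to\infty$, their primitives converge to that of $u$ and $\limsup\|u^g\|\leq\|u\|$, so they converge strongly to $u$. Thus \emph{sliding controls that are bounded in time are dense among sliding controls}.

\subsection{Discrete Problem}
We consider triangulated surfaces $S^h=\bigcup_kS_k^h$, indexed by their largest facet diameter $h$, which runs through a sequence tending to $0$. We always assume that the vertices lie on $S$, that the nearest point projection $\pi:S^h\to S$ is a homeomorphism, and that all angles are bounded below by a positive constant. The meshes need not be nested. The family is \emph{quasi-uniform} if all facet diameters are at least $ch$ for some $c>0$.

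Let $f$ be a facet of $S_k^h$ with positively ordered vertices $x_0,x_1,x_2$, and let $z_i=\phi_n(t,x_i)$. Set
\[
c_f=\tfrac13\sum_iz_i,\quad A_f=\tfrac12(z_1-z_0)\times(z_2-z_0),\quad
\bar w_f=\tfrac13\sum_iw_k(t,z_i),\quad \Gamma_f=A_f\cdot\bar w_f .
\]
The discrete cost $J_h$ is obtained by replacing $\mu_{\phi_n(1,S_k)}$ with $\sum_fA_f\delta_{c_f}$ at $t=1$, and likewise for $\phi_k$. Let $\eps_h\geq0$ be tolerances, \emph{always assumed to tend to $0$}. A control is \emph{admissible} at level $h$ if
\begin{equation}\label{eq:facet}
|\Gamma_f(t)|\leq\eps_h|A_f(t)|\qquad\text{for all facets $f$ and a.e. }t.
\end{equation}
Up to normalization, this is the relaxed constraint of \cite[Section 4.4]{ATTY2}, and $\eps_h=0$ gives the constraint of \cite[Section 4.3]{ATTY2}. By (W), $J_h$ attains a minimum $m_h$ over admissible controls. The zero control satisfies every constraint, so all the minimizers above have norm at most $R_0$, where $R_0^2=2\max(J(0),\sup_hJ_h(0))$.

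We say that a sequence $u^h$ \emph{converges to minimizers} of a problem if it is strongly relatively compact and all its limit points solve that problem. We will use the following criterion.
\begin{itemize}
\item[(P)] If $u^h$ is bounded, its weak limit points are sliding, and $\limsup J(u^h)\leq m$, then $J(u^h)\to m$ and $u^h$ converges to sliding minimizers. The same holds for stitched controls and $m_\id$.
\end{itemize}
Indeed, along a subsequence with $u^h\wto u$ we have $m\leq J(u)\leq\liminf J(u^h)$. Hence $J(u^h)\to J(u)=m$. Since $U(u^h)\to U(u)$, the norms converge as well.

\section{Facet Constraints}\label{sec:facet}

From now on, constants may depend on $S$, the spaces, the data term, the mesh constants and a bound on $\|u\|$, but not on $h$ or $t$. Estimates are meant for $h$ small enough in terms of the same quantities.

\subsection{Geometric Estimates}
Fix $t$ and $k$, and write $\Phi=\phi_n(t)$, $\Sigma=\Sigma_k(t)$, $w=w_k(t)$. Let $\Phi_h$ be the piecewise affine map on $S_k^h$ that agrees with $\Phi$ at the vertices, and let $\Sigma^h$ be its image. It interpolates $\Phi\circ\pi$, so the angle condition gives
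\begin{equation}\label{eq:interp}
\|\Phi_h-\Phi\circ\pi\|_\infty\leq Ch^2,\qquad \|d\Phi_h-d(\Phi\circ\pi)\|_\infty\leq Ch.
\end{equation}
In particular $A_f\neq0$. We set $N_f=A_f/|A_f|$ and $r_f=N_f\cdot\bar w_f$, so that \eqref{eq:facet} reads $|r_f|\leq\eps_h$.

The linear homotopy between the two maps in \eqref{eq:interp} has Jacobian $O(h^2)$. By Stokes' theorem, every $C^1$ field $X$ therefore satisfies
\begin{equation}\label{eq:stokes}
|\mu_{\Sigma^h}(X)-\mu_\Sigma(X)|\leq Ch^2\|\dv X\|_\infty\,\mathrm{area}\{y\in\Sigma:\mathrm{dist}(y,\mathrm{supp}\,X)\leq Ch^2\}.
\end{equation}
The centroid rule is exact for affine functions, whence
\begin{equation}\label{eq:quad}
\Big|\sum_fA_f\cdot X(c_f)-\mu_\Sigma(X)\Big|\leq Ch^2\|X\|_{2,\infty}.
\end{equation}
The same holds with $\phi_k$ in place of $\phi_n$, and it follows that
\begin{equation}\label{eq:cost}
|J_h(u)-J(u)|\leq Ch^2.
\end{equation}

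On a single facet the error is of first order. To describe it, let $\tau$ be a nondegenerate plane triangle with vertices $a_i$, centroid $c$ and barycentric coordinates $\beta_i$. For a symmetric bilinear form $B$ and a vector $\xi$, define
\[
T_\tau(B,\xi)=\frac12\sum_{i=0}^2d\beta_i(\xi)\,B(a_i-c,a_i-c).
\]
If $Q(y)=\frac12B(y,y)$ and $I_\tau Q$ is its affine interpolant on $\tau$, then
\begin{equation}\label{eq:T}
T_\tau(B,\xi)=\big(\nabla I_\tau Q-\nabla Q(c)\big)\cdot\xi .
\end{equation}
This quantity is independent of the choice of affine coordinates, and is homogeneous of degree one under dilations of $\tau$. The linear form $T_\tau(B,\cdot)$ vanishes if and only if the three numbers $B(a_i-c,a_i-c)$ are equal. For the Euclidean product, this says that $\tau$ is equilateral.

\begin{lemma}\label{lem:facet}
Let $x$ be a vertex of $f$, and let $\tau$ be the orthogonal projection of $f-x$ on $T_xS$. Then
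\[
|r_f+T_\tau(B(t,x),\xi(t,x))|\leq\|r(t)\|_{L^\infty(S_k)}+Ch^2\|w\|_{2,\infty}.
\]
In particular, $|r_f|\leq\|r(t)\|_{L^\infty(S_k)}+Ch\|w\|_{2,\infty}$.
\end{lemma}

\begin{proof}
With $\Phi$ fixed, all terms are homogeneous in $w$, so assume $\|w\|_{2,\infty}=1$. Let $\chi$ parametrize $S$ near $x$ as a graph over $T_xS$, and let $q=\Phi\circ\chi$, so that $z_i=q(a_i)$. Let $N'$ be the normal to $\Sigma$ at $q(c)$, let $B'=N'\cdot d^2q_c$, and write $w(q(c))=r'N'+dq_c\xi'$.

Let $q_h$ be the affine interpolant of $q$ on $\tau$. We have $\sum d\beta_i=0$, $\sum d\beta_i(\xi')(a_i-c)=\xi'$ and $|d\beta_i|\leq C/\mathrm{diam}\,\tau$. Taylor's formula at $c$ thus gives
\[
dq_h\xi'=\sum_id\beta_i(\xi')q(a_i)=dq_c\xi'+\frac12\sum_id\beta_i(\xi')\,d^2q_c(a_i-c,a_i-c)+O(h^2).
\]
The last sum is $O(h)$, $N_f=N'+O(h)$, and $N_f\cdot dq_h\xi'=0$. Hence $N_f\cdot dq_c\xi'=-T_\tau(B',\xi')+O(h^2)$. Since $\bar w_f=w(q(c))+O(h^2)$, we obtain
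\[
r_f=r'\,N_f\cdot N'-T_\tau(B',\xi')+O(h^2).
\]
Finally, $B'$ and $\xi'$ differ from $B(t,x)$ and $\xi(t,x)$ by $O(h)$, and the bilinear map $T_\tau$ has norm $O(h)$.
\end{proof}

One could hope to compensate for $T_\tau$ with a normal velocity $r$ of order $h$. The next lemma shows that the constraints leave no room for this.

\begin{lemma}\label{lem:sup}
We have
$\|r(t)\|_{L^\infty(S_k)}\leq(1+Ch)\max_f|r_f|+Ch^{4/3}\|w\|_{2,\infty}$.
\end{lemma}

\begin{proof}
Assume again $\|w\|_{2,\infty}=1$, and regard $r=w\cdot N$ as a function on $\Sigma$. It is bounded in $C^2$ because $\Phi$ is bounded in $C^3$. Fix $y_0\in\Sigma$, let $\delta=h^{2/3}$, and put $\psi(y)=\psi_0(|y-y_0|^2/\delta^2)$, where $\psi_0\geq0$ is smooth, positive at $0$ and zero on $[1,\infty)$. Then $I=\int_\Sigma\psi\,d\sigma\geq c\delta^2$.

In graph coordinates $\eta$ over $T_{y_0}\Sigma$, the measure $\psi\,d\sigma$ is supported in $\{|\eta|\leq\delta\}$ and has density $\psi_0(|\eta|^2/\delta^2)+O(\delta^2)$. The linear part of $r$ integrates to zero against the radial term, so
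\[
\mu_\Sigma(\psi w)=\int_\Sigma\psi r\,d\sigma=r(y_0)I+O(\delta^4).
\]
By \eqref{eq:stokes}, $\mu_\Sigma(\psi w)=\mu_{\Sigma^h}(\psi w)+O(h^2\delta)$.

On the triangle $\Phi_h(f)$, the function $w-\bar w_f$ is $O(h)$ and has mean $O(h^2)$, while $\psi-\psi(c_f)=O(h/\delta)$. Therefore
\[
\int_{\Phi_h(f)}\psi\,w\cdot N_f\,d\sigma=r_f\int_{\Phi_h(f)}\psi\,d\sigma+O(h^2\delta^{-1}|A_f|).
\]
The triangles that meet the support of $\psi$ have total area $O(\delta^2)$, and \eqref{eq:interp} gives $\int_{\Sigma^h}\psi\,d\sigma\leq(1+Ch)I$. Summing over $f$ and dividing by $I$, we find
\[
|r(y_0)|\leq(1+Ch)\max_f|r_f|+C(h^2/\delta+\delta^2).\qedhere
\]
\end{proof}

\subsection{The Sharp Tolerance}
Let $x\in S$ and let $\tau\subset T_xS$ be a nondegenerate triangle. We call $(x,\tau)$ a \emph{limit shape} of a sequence of meshes if, along some subsequence, there are facets $f_h$ with a vertex $x_h\to x$ such that $(f_h-x_h)/h\to\tau$.

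\begin{proposition}\label{prop:limit}
Suppose that, along a subsequence, $u^h$ is admissible and $u^h\wto u$. Then $u$ is sliding. If moreover $\limsup\eps_h/h\leq\kappa<\infty$ along this subsequence, then for a.e.\ $t$,
\[
|T_\tau(B(t,x),\xi(t,x))|\leq2\kappa\qquad\text{for all limit shapes $(x,\tau)$ of this subsequence.}
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sup}, $\|r^h(t)\|_\infty\to0$ in $L^2(0,1)$, so $u$ is sliding by (W).

Fix a limit shape, pass to the corresponding subsequence, and let $\tau_h$ be the projection of $(f_h-x_h)/h$ on $T_{x_h}S$. Lemmas~\ref{lem:facet} and~\ref{lem:sup} give
\[
|T_{\tau_h}(B^h(t,x_h),\xi^h(t,x_h))|\leq(2+Ch)\frac{\eps_h}h+Ch^{1/3}\|u^h(t)\|_V .
\]
The expression inside the absolute value is linear in $w_k^h(t,\phi^h_n(t,x_h))$. Its coefficients are continuous functions of $\tau_h$, $x_h$ and the first two derivatives of $\phi_n^h(t)$ at $x_h$, so they converge uniformly in $t$. By (W), it converges weakly in $L^2(0,1)$ to $T_\tau(B(t,x),\xi(t,x))$, which is therefore bounded by $2\kappa$ a.e. We apply this to a countable dense set of limit shapes, and conclude by continuity in $(x,\tau)$.
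\end{proof}

Let $\mathcal J_h$ be equal to $J_h$ on admissible controls and to $+\infty$ elsewhere. Define $\mathcal J$ in the same way from $J$ and the sliding controls. Here $\Gamma$-convergence is meant sequentially for the weak topology: $\mathcal J(u)\leq\liminf\mathcal J_h(u^h)$ whenever $u^h\wto u$, and every $u$ has a recovery sequence $u^h\wto u$ with $\mathcal J_h(u^h)\to\mathcal J(u)$.

\begin{theorem}\label{th:sharp}
If $\eps_h/h\to\infty$, then $\mathcal J_h$ $\Gamma$-converges to $\mathcal J$, with strongly convergent recovery sequences. Conversely, assume that every $V_k$ contains $C_c^\infty(\R^3,\R^3)$. If $\mathcal J_h$ $\Gamma$-converges to $\mathcal J$, then $\eps_h/h\to\infty$.
\end{theorem}

\begin{proof}
Let $\eps_h/h\to\infty$. The lower bound follows from Proposition~\ref{prop:limit} and \eqref{eq:cost}. By Lemma~\ref{lem:facet}, a sliding control that is bounded in time has $|r_f|\leq Ch$, so it is admissible for small $h$ and is its own recovery sequence. Density and a diagonal argument handle the other sliding controls.

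Now suppose that $\eps_h/h\to\kappa<\infty$ along a subsequence. Facets of diameter $h$ provide a limit shape $(x,\tau)$ of this subsequence, say with $x\in S_k$. Choose $B_0$ and $\xi_0$ with $T_\tau(B_0,\xi_0)>2\kappa$. Take orthonormal coordinates $(y',y_3)$ centered at $x$, with third axis along $N$. Let $v\in C_c^\infty$ be equal to $(0,B_1(y',y'))$ near $0$, where $B_1$ is the difference between $B_0$ and the second fundamental form of $S$ at $x$.

On $[0,\frac12]$, let $u_1=\dots=u_n=v$. Near $0$, the flow at time $\frac12$ is $(y',y_3+\frac12B_1(y',y'))$, so $B(\frac12,x)=B_0$. On $(\frac12,1]$, let $u_k$ be a fixed test field that is tangent to $\Sigma_k(\frac12)$ and equal to $\xi_0$ at $x$, and let the other fields vanish. This control is sliding, and $T_\tau(B(t,x),\xi(t,x))>2\kappa$ for $t>\frac12$. By Proposition~\ref{prop:limit}, it has no recovery sequence.
\end{proof}

\subsection{Locking}
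We call a family of meshes \emph{irregular} if the following holds for each of its subsequences: for every $x\in S$, every symmetric form $B\neq0$ on $T_xS$ and every $\xi\neq0$ in $T_xS$, there is a limit shape $(x,\tau)$ with $T_\tau(B,\xi)\neq0$.

\medskip
\noindent\textbf{Example 1.} \emph{Take any quasi-uniform family, subdivide each facet barycentrically, and project the new vertices on $S$. The resulting family is irregular.}

The projection moves the vertices by $O(h^2)$. Hence, for every subsequence and every $x$, the limit shapes at $x$ include, up to translation, the six pieces of the barycentric subdivision of some triangle. Choose affine coordinates in which this triangle is equilateral, with vertices $(1,\pm\sqrt3)$ and $(-2,0)$. Write $\frac12B(y,y)=Q_{11}y_1^2+2Q_{12}y_1y_2+Q_{22}y_2^2$. For the two pieces $\tau_\pm$ with vertices $(0,0)$, $(1,0)$, $(1,\pm\sqrt3)$, formula \eqref{eq:T} gives
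\[
3T_{\tau_\pm}(B,\xi)=(2Q_{12}\xi_2-Q_{11}\xi_1)\pm\sqrt3\,(Q_{22}\xi_2-2Q_{12}\xi_1).
\]
Suppose that $\xi\neq0$ and that $T_\tau(B,\xi)$ vanishes on all six pieces. Then $Q_{11}Q_{22}=4Q_{12}^2$, that is, $\det Q=3Q_{12}^2$. The same relation holds in the frames rotated by $\alpha=2\pi/3$ and $\alpha=4\pi/3$. In these frames the determinant is unchanged, and the off-diagonal entry is $Q_{12}\cos2\alpha+\frac12(Q_{22}-Q_{11})\sin2\alpha$. The three off-diagonal entries thus have equal absolute values and sum zero, so they vanish. This gives $Q_{12}=0$, $Q_{11}=Q_{22}$ and $\det Q=0$, whence $B=0$.

\medskip
\noindent\textbf{Example 2.} \emph{Take any quasi-uniform family with strictly increasing numbers of vertices. Move each vertex $x$ to $\pi(x+h\zeta_x)$, where the $\zeta_x$ are independent and uniform in the centered discs of $T_xS$ of a small fixed radius. The resulting family is almost surely irregular.}

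For nonzero $B$ and $\xi$, the function $\tau\mapsto T_\tau(B,\xi)$ is rational in the vertices, and it is not identically zero by Example~1. Its zero set is therefore negligible. Fix $x_0\in S$ and unit $B$, $\xi$ on $T_{x_0}S$, and project on $T_{x_0}S$ the facets within distance $\sqrt h$ of $x_0$. After rescaling by $1/h$, the vertices of such a facet are, up to an error $O(\sqrt h)$, uniform in discs around the vertices of a triangle whose shape ranges over a compact set. By compactness, there is $c>0$, independent of $x_0$, $B$ and $\xi$, such that each of these facets has $|T_\tau(B,\xi)|\geq2ch$ with probability at least $\frac12$.

At least $c'/h$ of these facets have pairwise disjoint vertices, so the probability that they all fail is at most $2^{-c'/h}$. Take a union bound over a $\sqrt h$-net of $O(1/h)$ points $x_0$, and over a sufficiently fine net of pairs $(B,\xi)$ whose size does not depend on $h$. The bounds $Ch^{-1}2^{-c'/h}$ are summable, because the $\ell$-th mesh has $h=O(\ell^{-1/2})$. By the Borel--Cantelli lemma, the following holds almost surely for all small $h$: for every $x$ and all unit $B$, $\xi$, some facet within $O(\sqrt h)$ of $x$ has $|T_\tau(B,\xi)|\geq ch$. Limits of such facets are the required shapes.

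\begin{theorem}\label{th:lock}
Let the meshes be irregular and let $\eps_h=o(h)$, for instance $\eps_h=0$.
\begin{itemize}
\item[(i)] Let $u$ be a weak limit point of admissible controls $u^h$. Then, for all $k<n$ and a.e.\ $t$, we have $u_k(t)=u_n(t)$ on the closure of the set where the second fundamental form of $\Sigma_k(t)$ is nonzero.
\item[(ii)] Assume that no surface $\Sigma_k(t)$ generated by a control of norm at most $R_0$ contains an open piece of a plane. Then $m_h\to m_\id$, and discrete minimizers converge to stitched minimizers.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:limit} with $\kappa=0$. For a.e.\ $t$, we have $r(t,\cdot)=0$, and irregularity gives $\xi(t,x)=0$ wherever $B(t,x)\neq0$. Continuity of $w_k(t)$ proves (i).

Under the assumption of (ii), the set where $B(t,\cdot)\neq0$ is dense, so weak limit points of discrete minimizers are stitched. A stitched control has $\Gamma_f=0$ for every $f$ and is admissible. Hence $m_h\leq m_\id+Ch^2$ by \eqref{eq:cost}, and (P) applies.
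\end{proof}

The assumption of (ii) holds if $S$ has positive Gauss curvature and $\theta$ is small, since $R_0=O(\sqrt\theta)$. It also holds for arbitrary data if $S$ is real analytic and the kernel of $V_n$ is Gaussian. Indeed, the elements of $V_n$ then extend holomorphically to complex strips, with bounds proportional to their norms, so $\phi_n(t)$ is holomorphic in a thinner strip. Thus $\Sigma_k(t)$ is a closed connected analytic surface, and cannot contain a piece of a plane.

\section{Weak Penalization}\label{sec:pen}

\subsection{The Penalized Problem}
Estimate \eqref{eq:quad} shows that the first-order errors cancel when the facets are summed against a smooth function. This suggests measuring the residuals in the dual $H^{-4}$ of $H^4(\R^3)\subset C^2_0$. Define
\[
\mathcal R_k(t)(\psi)=\mu_{\Sigma_k(t)}(\psi\,w_k(t)),\qquad
\mathcal R_k^h(t)=\sum_{f\subset S_k^h}\Gamma_f(t)\,\delta_{c_f(t)},
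\]
\[
\rho(u)^2=\sum_{k<n}\int_0^1\|\mathcal R_k(t)\|^2_{H^{-4}}\,dt,\qquad
\rho_h(u)^2=\sum_{k<n}\int_0^1\|\mathcal R_k^h(t)\|^2_{H^{-4}}\,dt.
\]
With a suitable normalization, the discrete norm is the explicit sum
\[
\|\mathcal R_k^h\|^2_{H^{-4}}=\sum_{f,f'}\Gamma_f\Gamma_{f'}\,G(|c_f-c_{f'}|),\qquad G(x)=(1+x+x^2/3)e^{-x}.
\]
By (W), $\rho$ and $\rho_h$ are sequentially weakly lower semicontinuous, and $\rho(u)=0$ exactly when $u$ is sliding. Using $\bar w_f=w_k(c_f)+O(h^2\|w_k\|_{2,\infty})$ and \eqref{eq:quad} with $X=\psi w_k$, we get
\begin{equation}\label{eq:rho}
|\rho_h(u)-\rho(u)|\leq Ch^2 .
\end{equation}
The penalized problem consists in minimizing, without any constraint,
\[
E_h(u)=J_h(u)+h^{-2}\rho_h(u)^2 .
\]
Its minimum $m_h^\pen$ is attained, and its minimizers have norm at most $R_0$.

To bound $m_h^\pen$ from below, we must turn a control with small $\rho(u)$ into a sliding one at a cost $O(\rho(u))$. We do this when the background is softer than the shapes, in the following sense.
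\begin{itemize}
\item[(H)] For some integer $s\geq5$, $V_n$ is $H^s(\R^3,\R^3)$ with squared norm $c_1\int v\cdot(1-c_2\Delta)^sv$, where $c_1,c_2>0$ (a Mat\'ern kernel). The spaces $V_1,\dots,V_{n-1}$ embed continuously in $C_0^p$, with $p=2s+6$.
\end{itemize}
Gaussian kernels and Mat\'ern kernels of high order are thus allowed for the shapes.

\subsection{Regularity of the Contact Force}
The next lemma is an elliptic regularity statement. We need it uniformly in the surface, and prove it by differentiating along tangential flows, in the manner of Nirenberg's translation method and of the invariance argument of Ebin and Marsden \cite{EM}.

\begin{lemma}\label{lem:mult}
Assume (H). Let $\Psi$ be a $C^p$ diffeomorphism of $\R^3$, equal to the identity outside a ball $D$, with $\|\Psi^{\pm1}-\id\|_{p,\infty}\leq M$. Let $\bar v$ be a $C^p$ field supported in $D$. Let $\hat v$ be the element of least norm in $V_n$ that has the same normal component as $\bar v$ on $\Psi(S)$. Then there is $\lambda\in H^5(\R^3)$ such that $\|\lambda\|_{H^5}\leq C(D,M)\|\bar v\|_{p,\infty}$ and
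\[
\langle\hat v,v\rangle_{V_n}=\mu_{\Psi(S)}(\lambda v)\qquad\text{for all }v\in V_n .
\]
\end{lemma}

\begin{proof}
The normal trace $\gamma v=v\cdot N|_S$ maps $H^s(\R^3,\R^3)$ onto $H^{s-1/2}(S)$. The Piola transform $P_\Psi v=(d\Psi\,v/\det d\Psi)\circ\Psi^{-1}$ is an automorphism of $H^s$, with bounds depending only on $M$. It preserves fluxes:
\begin{equation}\label{eq:piola}
\mu_{\Psi(S)}(gv)=\int_S(g\circ\Psi)\,\gamma P_\Psi^{-1}v\,d\sigma\qquad\text{for every continuous function }g.
\end{equation}
Let $\mathsf A_\Psi:H^s\to H^{-s}$ be the operator of the form $\langle P_\Psi v,P_\Psi v'\rangle_{V_n}$. This form is uniformly bounded and coercive. After the change of variables $y=\Psi(x)$, it is an integral of products of derivatives of $v$ and $v'$ of order at most $s$, whose coefficients are smooth functions of the derivatives of $\Psi$ of orders $1$ to $s+1$.

Since $\gamma$ is onto, $\mathsf G_\Psi=\gamma\mathsf A_\Psi^{-1}\gamma^*$ is uniformly coercive on $H^{1/2-s}(S)$. The least norm problem is solved by
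\begin{equation}\label{eq:hatv}
\hat v=P_\Psi\mathsf A_\Psi^{-1}\gamma^*\Lambda_\Psi,\qquad \Lambda_\Psi=\mathsf G_\Psi^{-1}\gamma P_\Psi^{-1}\bar v .
\end{equation}
Moreover, $\Lambda_\Psi$ is the only element of $H^{1/2-s}(S)$ such that
\begin{equation}\label{eq:Lambda}
\langle\hat v,v\rangle_{V_n}=(\Lambda_\Psi\mid\gamma P_\Psi^{-1}v)\qquad\text{for all }v\in V_n .
\end{equation}

Let $Y$ be a test field tangent to $S$, with flow $F_\eta$. Replacing $\Psi$ by $\Psi\circ F_\eta$ changes neither $\Psi(S)$ nor $\hat v$. By \eqref{eq:piola}, it replaces the density $\gamma P_\Psi^{-1}v\,d\sigma$ by its pull-back under $F_\eta$. Uniqueness in \eqref{eq:Lambda} then gives, in the sense of distributions,
\[
\Lambda_{\Psi\circ F_\eta}=\Lambda_\Psi\circ F_\eta .
\]
Let $j$ be the even element of $\{s+4,s+5\}$, so that $s+1+j\leq p$. The coefficients of $\mathsf A_{\Psi\circ F_\eta}$ are $C^j$ functions of $\eta$ with values in $L^\infty$. The field $P^{-1}_{\Psi\circ F_\eta}\bar v$ is a $C^j$ function of $\eta$ with values in $H^s$. Their derivatives at $\eta=0$ are bounded by $C$ and by $C\|\bar v\|_{p,\infty}$ respectively. Inversion of operators is smooth, so we may differentiate the formula for $\Lambda_{\Psi\circ F_\eta}$ in \eqref{eq:hatv} $j$ times at $\eta=0$. This yields
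\[
\|\Lambda_\Psi\|_{H^{1/2-s}(S)}+\|Y^j\Lambda_\Psi\|_{H^{1/2-s}(S)}\leq C\|\bar v\|_{p,\infty}.
\]
Choose finitely many such fields $Y_i$ that span every tangent plane of $S$. As $j$ is even, $\sum_iY_i^j$ is a fixed elliptic operator of order $j$ on $S$. Hence $\Lambda_\Psi$ has norm at most $C\|\bar v\|_{p,\infty}$ in $H^{j+1/2-s}(S)\subset H^{9/2}(S)$. Extend it boundedly to $H^5(\R^3)$ and compose with $\Psi^{-1}$. By \eqref{eq:piola} and \eqref{eq:Lambda}, the resulting function is the required $\lambda$.
\end{proof}

\subsection{Restoring the Constraint}

\begin{proposition}\label{prop:repair}
Assume (H). For every $R$ there are $\delta_0,C>0$ with the following property. If $\|u\|\leq R$ and $\rho(u)\leq\delta_0$, then there is a sliding control $\hat u$ such that $\hat u_k=u_k$ for $k<n$ and
\[
J(\hat u)+\tfrac12\|u-\hat u\|^2\leq J(u)+C\rho(u).
\]
\end{proposition}

\begin{proof}
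Write $\Sigma_k'(t)=\phi_k(t,S_k)$. We first show that
\begin{equation}\label{eq:transfer}
|\mu_{\Sigma'_k(t)}(X)-\mu_{\Sigma_k(t)}(X)|\leq C\|X\|_{H^5}\,\rho(u)\qquad\text{for all }X\in H^5(\R^3,\R^3).
\end{equation}
For $0\leq t'\leq t$, let $\Theta_{t'}=\phi_k(t)\circ\phi_k(t')^{-1}$ and $g_{t'}=\big((\dv X)\circ\Theta_{t'}\big)\det d\Theta_{t'}$. Then $\|g_{t'}\|_{H^4}\leq C\|X\|_{H^5}$ by (H), and $\partial_{t'}g_{t'}+\dv(g_{t'}u_k)=0$. The transport formula gives
\[
\frac d{dt'}\int_{\phi_n(t',\Omega_k)}g_{t'}\,dy=\mu_{\Sigma_k(t')}\big(g_{t'}(u_n-u_k)\big)=-\mathcal R_k(t')(g_{t'}).
\]
By the divergence theorem, the volume integral equals $\mu_{\Sigma_k'(t)}(X)$ at $t'=0$ and $\mu_{\Sigma_k(t)}(X)$ at $t'=t$. This proves \eqref{eq:transfer}.

Next, if $\delta_0$ is small, the mutual distances of the surfaces $\Sigma'_k(t)$ have a positive lower bound that is independent of $u$ and $t$. Otherwise, there would be a weakly convergent sequence of controls along which both $\rho$ and the least of these distances tend to $0$. Its limit would be sliding, with two surfaces $\Sigma_k'(t)=\phi_n(t,S_k)$ meeting at some time. This contradicts the injectivity of $\phi_n(t)$.

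We can therefore fix cut-off functions $\chi_k$, equal to $1$ near $S_k$, such that the terms of
\[
\bar v(t)=\sum_{k<n}\big(\chi_k\circ\phi_k(t)^{-1}\big)\,u_k(t)
\]
have disjoint supports. This field is supported in a fixed ball, satisfies $\|\bar v(t)\|_{p,\infty}\leq C\|u(t)\|_V$, and equals $u_k(t)$ on $\Sigma_k'(t)$. Its flow $\Psi(t)$ maps $S_k$ onto $\Sigma'_k(t)$ and satisfies the assumptions of Lemma~\ref{lem:mult} uniformly. Let $\hat v(t)$ and $\lambda(t)$ be given by that lemma. The function $\hat v$ is measurable by \eqref{eq:hatv}, and $\|\hat v(t)\|_{V_n}\leq\|\bar v(t)\|_{V_n}$. Thus $\hat u=(u_1,\dots,u_{n-1},\hat v)$ is a control. It is sliding, because $u_k-\hat v$ is tangent to $\Sigma'_k$.

At almost every time,
\[
\tfrac12\|\hat v\|_{V_n}^2+\tfrac12\|u_n-\hat v\|_{V_n}^2-\tfrac12\|u_n\|_{V_n}^2
=\langle\hat v,\hat v-u_n\rangle_{V_n}=\sum_{k<n}\mu_{\Sigma_k'(t)}(\lambda w_k).
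\]
Since $H^5$ is an algebra and $u_k\in C^5_0$, we have $\|\lambda w_k\|_{H^5}\leq C\|u(t)\|_V^2$. By \eqref{eq:transfer} and the definition of $\mathcal R_k$, the right-hand side is therefore at most
\[
C\|u(t)\|_V\sum_{k<n}\|\mathcal R_k(t)\|_{H^{-4}}+C\|u(t)\|_V^2\,\rho(u),
\]
and its integral in time is at most $C\rho(u)$.

Finally, $U(\hat u)$ is obtained from $U(u)$ by replacing each $\Sigma_k(1)$ with $\Sigma'_k(1)$. All these surfaces lie in a fixed ball. Applying \eqref{eq:transfer} to elements of $W\subset C_0^5$, cut off outside this ball, gives $\|\mu_{\Sigma'_k(1)}-\mu_{\Sigma_k(1)}\|_{W^*}\leq C\rho(u)$. Hence $|U(\hat u)-U(u)|\leq C\rho(u)$.
\end{proof}

\subsection{Convergence and Rates}

\begin{theorem}\label{th:rate}
Let $u^h$ minimize $E_h$.
\begin{itemize}
\item[(i)] We have $m_h^\pen\to m$ and $m_h^\pen\leq m+Ch^2$, and $u^h$ converges to sliding minimizers.
\item[(ii)] Under (H),
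\[
|m_h^\pen-m|\leq Ch^2\qquad\text{and}\qquad\rho(u^h)\leq Ch^2 .
\]
Moreover, a change of the background field alone turns $u^h$ into a sliding control $\hat u^h$ with $\|u^h-\hat u^h\|\leq Ch$ and $J(\hat u^h)\leq m+Ch^2$.
\item[(iii)] Under (H), there is $C_0$ such that the facet scheme with $\eps_h\geq C_0h$ satisfies $|m_h-m|\leq C\eps_h$. If some sliding minimizer is not a critical point of $J$ on $L^2(0,1;V)$, then also $m-m_h\geq c\,\eps_h$ for some $c>0$ and all small $h$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:cost} and \eqref{eq:rho}, a sliding minimizer $u$ satisfies $E_h(u)\leq m+Ch^2$. It follows that $J(u^h)\leq m+Ch^2$ and $\rho(u^h)\leq Ch$. Weak limit points of $u^h$ are therefore sliding, and (P) applies. Since $J_h(u^h)\leq m_h^\pen\leq m+Ch^2$, the minima converge.

(ii) For small $h$, Proposition~\ref{prop:repair} applies to $u^h$. Put $x=\rho_h(u^h)$. With \eqref{eq:cost} and \eqref{eq:rho}, we obtain
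\[
m_h^\pen\geq J(\hat u^h)+\tfrac12\|u^h-\hat u^h\|^2-Cx-Ch^2+h^{-2}x^2 .
\]
As $Cx\leq\frac12h^{-2}x^2+\frac12C^2h^2$, this gives
\[
\big(J(\hat u^h)-m\big)+\tfrac12\|u^h-\hat u^h\|^2+\tfrac12h^{-2}x^2\leq m_h^\pen-m+C'h^2\leq C''h^2 .
\]
The three terms on the left are nonnegative, and all the claims follow.

(iii) Let $u$ be a sliding minimizer, so that $\|u(t)\|_V\leq R_0$. Let $v$ be a control with $\|v(t)\|_V\leq1$, and let $0\leq\eta\leq1$. Since the flows depend in a Lipschitz way on the control, the residual of $u+\eta v$ is $O(\eta)$ uniformly in $t$ and $x$. By Lemma~\ref{lem:facet}, its facet residuals satisfy $|r_f|\leq C_1(\eta+h)$. Set $C_0=2C_1$. If $\eps_h\geq C_0h$ and $\eta\leq\eps_h/C_0$, then $u+\eta v$ is admissible, and so
\[
m_h\leq J(u+\eta v)+Ch^2 .
\]
With $\eta=0$, this gives $m_h\leq m+Ch^2$. If $dJ(u)\neq0$, we can choose $v$ with $dJ(u)v<0$ and take $\eta=\eps_h/C_0$, which gives $m_h\leq m-c\,\eps_h$ for small $h$.

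Conversely, Lemma~\ref{lem:sup} shows that the minimizers of the facet scheme have $\rho\leq C\eps_h$. Proposition~\ref{prop:repair} and \eqref{eq:cost} then give $m_h\geq m-C\eps_h$.
\end{proof}

\subsection{Remarks}

\subsubsection*{Kernel reduction}
The penalty and the data term in $E_h$ involve $u_n$ only at the background vertices, and $u_k$ only at the vertices of the $k$-th shape and of its background copy. Replacing each field by its interpolant of least norm at these points does not increase $E_h$. Minimizing $E_h$ is thus an optimal control problem with finitely many particles and no contact constraint.

\subsubsection*{Locking in the reduced scheme}
The implementation in \cite{ATTY2} expands each field on kernels centered only at the vertices that this field carries. The optimal costs still tend to $m_\id$ under the assumptions of Theorem~\ref{th:lock}(ii). Indeed, restricting the controls can only increase the infimum. On the other hand, interpolating a stitched minimizer at these vertices preserves their trajectories, keeps $\Gamma_f=0$, and does not increase the energy.

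\section{A Synthetic Example}\label{sec:sphere}

The data term does not see parametrizations, so one may wonder whether the loss of slip affects the optimal cost. We now show that it does.

Let $n=2$ and let $S$ be the unit sphere. Let $V_1$ have the Gaussian kernel $K_1(x,y)=e^{-|x-y|^2/\sigma_1^2}$, let $V_2$ be as in (H), with scalar kernel $K_2>0$, and let $W$ have a Gaussian kernel. Then (H) holds. The target is the current of the translated sphere $S+de$, where $|e|=1$ and $d>0$. Define
\[
a_i=\int_SK_i(x,y)(x\cdot y)^2\,d\sigma(y),\qquad b_i=\int_SK_i(x,y)\,d\sigma(y),\qquad F(d)=\langle\mu_S,\mu_{S+de}\rangle_{W^*}.
\]
These numbers do not depend on $x\in S$ or on $e$. We assume that
\begin{equation}\label{eq:generic}
a_1\neq a_2,\qquad b_1/a_1\neq b_2/a_2,\qquad F'(d)\neq0 .
\end{equation}
This excludes only discrete sets of values of $\sigma_1$ and $d$. Indeed, $a_1$ is strictly increasing in $\sigma_1$. The ratio $b_1/a_1$ is analytic in $\sigma_1$, with limits $1$ at $0$ and $3$ at infinity. The function $F$ is analytic, positive at $0$, and tends to $0$ at infinity.

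\begin{theorem}\label{th:sphere}
In this setting, assume \eqref{eq:generic}.
\begin{itemize}
\item[(i)] For all small $\theta$, we have $m<m_\id$, and no sliding minimizer is a critical point of $J$. On irregular meshes with $\eps_h=o(h)$, we have $m_h\to m_\id>m$.
\item[(ii)] For every quasi-uniform family of triangulations of $S$, there is a direction $e$ such that, for all small $\theta$ and all tolerances $\eps_h=o(h)$, we have $\limsup m_h>m$.
\end{itemize}
\end{theorem}

\begin{proof}
We first identify the sliding minimizers as $\theta\to0$. For $\|u\|\leq1$, we have $\phi_i(1)=\id+\int_0^1u_i\,dt+O(\|u\|^2)$ in $C^1$. Consequently,
\[
\frac{U(u)-U(0)}\theta=-\int_0^1L(u(t))\,dt+O(\|u\|^2),\qquad L(v)=\int_Sg\,(v_1+v_2)\cdot N\,d\sigma .
\]
Here $g=-2\dv\omega$, where $\omega\in W$ represents $\mu_S-\mu_{S+de}$, and the remainder does not depend on $\theta$. Translating $S$ along $e$ shows that $\int_Sg\,e\cdot N\,d\sigma=-2F'(d)\neq0$.

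Let $V^0=\{v\in V:(v_1-v_2)\cdot N=0\text{ on }S\}$, and let $v^*\in V^0$ be defined by
\begin{equation}\label{eq:linear}
\langle v^*,v\rangle_V=L(v)\qquad\text{for all }v\in V^0 .
\end{equation}
The constant control $v^*$ is the only minimizer of $\mathcal Q(v)=\frac12\|v\|^2-\int_0^1L(v)\,dt$ on $L^2(0,1;V^0)$. The field $X=v_1^*-v_2^*$ is tangent to $S$, and it belongs to $H^s$ because $V_1\subset H^s$.

Let $u^\theta$ be any sliding minimizer. The inequality $J(u^\theta)\leq J(0)$ gives first $\|u^\theta\|=O(\sqrt\theta)$ and then, by the expansion, $\|u^\theta\|=O(\theta)$. The flows tend to the identity, so by (W) the weak limit points of $u^\theta/\theta$ lie in $L^2(0,1;V^0)$. For comparison, consider the control
\[
u_1=\theta v_1^*,\qquad u_2(t)=\theta v_1^*-\theta\,\phi_1(t)_*X .
\]
It is sliding, since $u_1-u_2$ is tangent to $\phi_1(t,S)$. It satisfies $u/\theta\to v^*$, since $\phi_1(t)\to\id$ in $C^{s+1}$ uniformly in $t$. On bounded sets, $\theta^{-2}(J(\theta v)-J(0))=\mathcal Q(v)+O(\theta)$. Hence $\limsup\mathcal Q(u^\theta/\theta)\leq\mathcal Q(v^*)$, and the argument for (P) shows that $u^\theta/\theta\to v^*$ strongly. In particular, for every $x\in S$,
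\begin{equation}\label{eq:small}
\xi^\theta(\cdot,x)/\theta\to X(x)\ \text{ in }L^2(0,1),\qquad B^\theta(\cdot,x)\to B_S\ \text{ uniformly},
\end{equation}
where $-B_S$ is the Euclidean product of $T_xS$.

We next show that $X$ does not vanish identically on $S$. Consider the elements of $V_i$
\[
Y_i=\int_SK_i(\cdot,y)(e\cdot y)\,y\,d\sigma(y),\qquad Z_i=\int_SK_i(\cdot,y)\,e\,d\sigma(y).
\]
By symmetry around the axis $x$, their normal components at $x\in S$ are $a_i\,e\cdot x$ and $b_i\,e\cdot x$. The number
\[
\zeta=\langle v_i^*,Y_i\rangle_{V_i}=\int_S(v_i^*\cdot N)(e\cdot N)\,d\sigma
\]
does not depend on $i$. Testing \eqref{eq:linear} with $(Y_1/a_1,Y_2/a_2)$ gives $\zeta(1/a_1+1/a_2)=-4F'(d)$, so $\zeta\neq0$. Testing it with the tangent field $Z_i-(b_i/a_i)Y_i$ in the $i$-th component, and $0$ in the other, gives $\int_Sv_i^*\cdot e\,d\sigma=\zeta b_i/a_i$. Therefore
\[
\int_SX\cdot e\,d\sigma=\zeta\,(b_1/a_1-b_2/a_2)\neq0 .
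\]

(i) By \eqref{eq:small}, no sliding minimizer is stitched when $\theta$ is small. As $m_\id$ is attained, $m<m_\id$. The limit of $m_h$ is given by Theorem~\ref{th:lock}(ii). If sliding minimizers were critical points of $J$ for a sequence $\theta\to0$, then in the limit \eqref{eq:linear} would hold for all $v\in V$. Testing with $Y_i$ alone would give $\zeta=-2a_iF'(d)$ for $i=1,2$, which contradicts $a_1\neq a_2$.

(ii) By Euler's formula, every triangulation of the sphere has a vertex of degree at most five. Projected on the tangent plane at this vertex, one of the incident facets has an angle of at least $2\pi/5$. By quasi-uniformity, these facets converge along a subsequence to a limit shape $(x,\tau)$ that is not equilateral. Hence $T_\tau(B_S,\xi_0)\neq0$ for some unit vector $\xi_0\in T_xS$.

Rotating $e$ rotates the field $X$, and $SO(3)$ acts transitively on the unit tangent vectors of $S$. We may thus choose $e$ so that $X(x)$ is a nonzero multiple of $\xi_0$. By \eqref{eq:small}, when $\theta$ is small, no sliding minimizer has $T_\tau(B(t,x),\xi(t,x))=0$ for a.e.\ $t$. If we had $\limsup m_h\leq m$, a weak limit point of discrete minimizers along our subsequence would be a sliding minimizer, by Proposition~\ref{prop:limit} and (P). By Proposition~\ref{prop:limit} with $\kappa=0$, it would satisfy this very equation, which is a contradiction.
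\end{proof}

\section{Discussion}

On a curved surface, the normal of a facet is tilted by an amount of order $h$ that depends on the shape of the facet. A smooth velocity field cannot follow these tilts, so constraints enforced more accurately than $h$ restrict the tangential motion as well as the normal one. The example of Section~\ref{sec:sphere}, with small $\theta$ and irregular meshes, displays all the regimes. The error on the optimal cost stays of order one when $\eps_h=o(h)$, has exact order $\eps_h$ when $\eps_h\geq C_0h$, and is $O(h^2)$ with the weak penalty.

These are asymptotic statements about exact minimizers, with continuous time. They do not conflict with the sliding observed in the experiments of \cite{ATTY2}, where the meshes are fixed and the constraints are enforced iteratively to finite accuracy.

Two questions remain open. When $\eps_h/h$ tends to a finite positive limit, Proposition~\ref{prop:limit} bounds the slip in terms of the curvature, but we have not identified a $\Gamma$-limit. Also, the two-sided rate relies on (H). For a Gaussian background, or for Sobolev spaces of equal orders, we have only proved convergence of the penalized scheme and the one-sided bound of Theorem~\ref{th:rate}(i).

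\begin{thebibliography}{99}

\bibitem{AMY} S. Arguill\`ere, M. Miller and L. Younes, \emph{LDDMM surface registration with atrophy constraints}, arXiv:1503.00765.

\bibitem{ATTY1} S. Arguill\`ere, E. Tr\'elat, A. Trouv\'e and L. Younes, \emph{Shape deformation analysis from the optimal control viewpoint}, J. Math. Pures Appl. 104 (2015); arXiv:1401.0661.

\bibitem{ATTY2} S. Arguill\`ere, E. Tr\'elat, A. Trouv\'e and L. Younes, \emph{Multiple shape registration using constrained optimal control}, arXiv:1503.00758.

\bibitem{BXYS} L. Bao, B. Xiao, S. Ying and S. Sommer, \emph{A diffeomorphism groupoid and algebroid framework for discontinuous image registration}, arXiv:2603.11806.

\bibitem{BMTY} M. F. Beg, M. I. Miller, A. Trouv\'e and L. Younes, \emph{Computing large deformation metric mappings via geodesic flows of diffeomorphisms}, Int. J. Comput. Vis. 61 (2005).

\bibitem{BLP} J. H. Bramble, R. D. Lazarov and J. E. Pasciak, \emph{A least-squares approach based on a discrete minus one inner product for first order systems}, Math. Comp. 66 (1997).

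\bibitem{BFN} D. Bucur, E. Feireisl and \v S. Ne\v casov\'a, \emph{Influence of wall roughness on the slip behaviour of viscous fluids}, Proc. Roy. Soc. Edinburgh Sect. A 138 (2008).

\bibitem{CFS} J. Casado-D\'iaz, E. Fern\'andez-Cara and J. Simon, \emph{Why viscous fluids adhere to rugose walls: a mathematical explanation}, J. Differential Equations 189 (2003).

\bibitem{DGM} P. Dupuis, U. Grenander and M. I. Miller, \emph{Variational problems on flows of diffeomorphisms for image matching}, Quart. Appl. Math. 56 (1998).

\bibitem{EM} D. G. Ebin and J. Marsden, \emph{Groups of diffeomorphisms and the motion of an incompressible fluid}, Ann. of Math. 92 (1970).

\bibitem{HC} H.-W. Hsieh and N. Charon, \emph{Metrics, quantization and registration in varifold spaces}, arXiv:1903.11196.

\bibitem{NCT} G. Nardi, B. Charlier and A. Trouv\'e, \emph{The matching problem between functional shapes via a BV penalty term: a $\Gamma$-convergence result}, arXiv:1503.07685.

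\bibitem{Ris} L. Risser, F.-X. Vialard, H. Y. Baluwala and J. A. Schnabel, \emph{Piecewise-diffeomorphic image registration: application to the motion estimation between 3D CT lung images with sliding conditions}, Med. Image Anal. 17 (2013).

\bibitem{VG} M. Vaillant and J. Glaun\`es, \emph{Surface matching via currents}, Information Processing in Medical Imaging, 2005, 381--392.

\bibitem{Ver} R. Verf\"urth, \emph{Finite element approximation of incompressible Navier--Stokes equations with slip boundary condition}, Numer. Math. 50 (1987).

\bibitem{Y} L. Younes, \emph{Shapes and Diffeomorphisms}, 2nd ed., Springer, 2019.

\bibitem{Yh} L. Younes, \emph{Hybrid Riemannian metrics for diffeomorphic shape registration}, arXiv:1804.08083.

\bibitem{ZKO} G. Zhou, T. Kashiwabara and I. Oikawa, \emph{Penalty method for the stationary Navier--Stokes problems under the slip boundary condition}, J. Sci. Comput. 68 (2016).

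\end{thebibliography}

\end{document}
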